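# A fibrewise Fréchet approach to isolated minimizers of order 2

Claude

*Autonomous unpublished manuscript*

**Keywords:** Peano derivative; Second-order optimality conditions; Isolated minimizer of order 2; ℓ-stability; Quasianalytic mapping

**Abstract.** The second-order sufficient condition of Bednařík and Pastor in a normed space requires an estimate of difference quotients that is uniform on the whole unit sphere. Given an analytic or quasianalytic mapping $F$ into $\mathbb R^m$, we show that uniformity is needed only on each set of directions that $F$ does not distinguish, provided the function is stable along a certain subspace of dimension at most $m$. At a stationary point, the resulting condition is necessary and sufficient for an isolated minimizer of order 2. For continuous ℓ-stable functions $g\circ F$, with $g$ arbitrary, the uniformity at such a point is automatic. Both results fail if $F$ is only $C^\infty$.

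## 1. Introduction and preliminary facts

A second-order test for a minimum is most convenient when it can be carried out one direction at a time. In finite dimension this is possible for a large class of nonsmooth functions [1,2]. The infinite-dimensional version, due to Bednařík and Pastor [3], has an additional assumption that involves all directions at once. The present paper weakens this assumption.

We first fix the notation. Throughout, $X\neq\{0\}$ is a real normed space, $S_X$ is its unit sphere, and $B(x,\delta)$ is the open ball with centre $x$ and radius $\delta$. For $f:X\to\mathbb R$ and $x,h\in X$ we put

$$f^\ell(x;h)=\liminf_{t\downarrow0}\frac{f(x+th)-f(x)}{t},\qquad \kappa(f;x)=\liminf_{y\to x,\ y\ne x}\frac{f(y)-f(x)}{\|y-x\|^2/2}.$$

The point $x$ is an *isolated minimizer of order 2* for $f$ if $\kappa(f;x)>0$. We call $f$ *stationary at $x$* if $f^\ell(x;h)=0$ for all $h\in S_X$. In this case the lower Peano derivative, denoted by $\underline{f}_P^{\prime\,\ell}(x;h)$ in [3], is

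$$f''_P(x;h)=\liminf_{t\downarrow0}q_t(h),\qquad\text{where}\quad q_t(h)=\frac{f(x+th)-f(x)}{t^2/2}.$$

The function $f$ is *ℓ-stable at $x$* with constant $K$ if

$$|f^\ell(y;h)-f^\ell(x;h)|\le K\|y-x\|$$

for all $y$ in a neighbourhood of $x$ and all $h\in S_X$. We write $\mathcal L_K(x)$ for the class of functions that are continuous near $x$, stationary at $x$, and ℓ-stable at $x$ with constant $K$.

**Lemma 1.** *If $f\in\mathcal L_K(x)$, then for all $y,z$ in some ball centred at $x$,*

$$|f(y)-f(z)|\le K\max\{\|y-x\|,\|z-x\|\}\,\|y-z\|.$$

**Proof.** Let $y\ne z$. The mean value theorem for Dini derivatives [1, Lemma 4] gives $\xi_1,\xi_2\in(z,y)$ with

$$f^\ell(\xi_1;y-z)\le f(y)-f(z)\le f^\ell(\xi_2;y-z).$$

It remains to use $|f^\ell(\xi_i;y-z)|\le K\|\xi_i-x\|\|y-z\|$. □

The finite-dimensional test reads as follows.

**Theorem 1** ([1,2]). *Let $f:\mathbb R^N\to\mathbb R$ be ℓ-stable and stationary at $x$. If $f''_P(x;h)>0$ for all $h\in S_{\mathbb R^N}$, then $x$ is an isolated minimizer of order 2 for $f$.*

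It is shown in [3] that Theorem 1 follows from Ginchev's characterization [4] of isolated minimizers in $\mathbb R^N$ by derivatives of Hadamard type. The question of when those derivatives may be replaced by derivatives along rays was raised in [5].

For $f$ stationary at $x$, the derivative $f''_P(x;\cdot)$ is called *Fréchet* [3, Definition 1] if for each $\varepsilon>0$ there is $\delta>0$ such that, for all $h\in S_X$ and $0<t<\delta$,

$$q_t(h)>f''_P(x;h)-\varepsilon\ \text{ if } f''_P(x;h)<+\infty,\qquad q_t(h)>1/\varepsilon\ \text{ otherwise}.$$

**Theorem 2** ([3, Theorem 3]). *Let $f:X\to\mathbb R$ be stationary at $x$. If $f''_P(x;\cdot)$ is Fréchet and $\inf_{h\in S_X}f''_P(x;h)>0$, then $x$ is an isolated minimizer of order 2 for $f$.*

For $f\in\mathcal L_K(x)$ and $X=\mathbb R^N$, the Fréchet property is automatic [3, Proposition 1]. The reason is the compactness of the sphere.

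Later infinite-dimensional conditions also compensate for the loss of compactness by a hypothesis. The no-gap theorems of Christof and Wachsmuth [6] and their nonsmooth extension [7] use derivatives along weak\* convergent sequences of directions, together with a non-degeneracy condition on weak\* null sequences. See also [8] for constrained problems in Banach spaces. The classical theory of composite functions $g\circ F$ [9,10] relies on the convexity of $g$. Unlike [6–8], we consider only unconstrained problems.

Our aim is to prove a substitute for compactness. We show that, for every analytic $F:X\to\mathbb R^m$, the sphere is totally bounded modulo the fibres of $F$ (Proposition 1). This gives a necessary and sufficient condition containing Theorem 2 (Theorem 3). It also removes the Fréchet assumption for all functions $g\circ F\in\mathcal L_K(x)$, with no condition on $g$ and no non-degeneracy condition (Theorem 4).

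The proofs work in any *quasianalytic class* $\mathcal C$ in the sense of Bierstone and Milman [11, (3.1)–(3.6)]. This is a system of algebras of $C^\infty$ functions on open subsets of the spaces $\mathbb R^N$ with the following properties:

- it contains the polynomials;
- it is closed under composition, differentiation, division by a coordinate (of functions vanishing where that coordinate vanishes), and passage to implicit functions;
- a member whose Taylor series at a point is zero vanishes near that point.

Membership is understood locally. The real-analytic functions form such a class, and so does every quasianalytic Denjoy–Carleman class with logarithmically convex weights that is closed under differentiation [11, Section 4].

We fix $\mathcal C$, a point $x\in X$ and an open ball $U$ centred at $x$. We call $F:U\to\mathbb R^m$ a *$\mathcal C$-mapping* if it is $C^\infty$ in the Fréchet sense and $v\mapsto F(x+v)$ is of class $\mathcal C$ on $V\cap(U-x)$ for each finite-dimensional subspace $V\subset X$. Its *rank* is $r=\max_{y\in U}\operatorname{rank}F'(y)\le m$. Continuous polynomial mappings and analytic mappings are $\mathcal C$-mappings for the analytic class.

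We shall also use three classical facts.

- **(A1)** If the Jacobian matrix of $r$ polynomials on $\mathbb R^N$ has rank less than $r$ everywhere, then they are algebraically dependent.
- **(A2)** The common zero set in $\mathbb C^N$ of polynomials of degrees at most $d_1,\dots,d_r$, where $d_i\ge1$, has at most $d_1\cdots d_r$ irreducible components (Bézout's inequality [12]).
- **(A3)** An irreducible complex algebraic set with a proper algebraic subset removed is connected in the Euclidean topology [13, Corollary 4.16].

It is essential for us that the bound in (A2) does not depend on $N$.

## 2. Fibrewise approach

We begin by describing the sets of directions that a mapping does not distinguish, and the regularity required of $f$.

**Definition 1.** Let $F:U\to\mathbb R^m$. A nonempty set $H\subset\{h\in X;\ 1/2\le\|h\|\le2\}$ is *$F$-linked* if there are $\delta,M>0$ and arcs $\gamma_h:(0,\delta)\to U$, $h\in H$, such that

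$$\|\gamma_h(t)-x-th\|\le Mt^2,\qquad F(\gamma_h(t))=F(\gamma_{h'}(t))$$

for all $h,h'\in H$ and $0<t<\delta$. For such $H$ and for $f$ stationary at $x$, we put

$$f''_P[x;H]=\liminf_{t\downarrow0}\ \inf_{h\in H}\frac{q_t(h)}{\|h\|^2}.$$

For instance, if $x=0$ and the components of $F$ are continuous homogeneous polynomials, then a nonempty subset of the annulus is $F$-linked exactly when $F$ is constant on it. For the identity of $\mathbb R^N$, the linked sets are singletons.

**Definition 2.** A function $f:X\to\mathbb R$ is *stable at $x$ along a subspace $E$* if for each $\varepsilon>0$ there is $\eta>0$ such that

$$|f(x+y+w)-f(x+y)|\le\varepsilon\|y\|^2$$

whenever $\|y\|\le\eta$, $w\in E$ and $\|w\|\le\eta\|y\|$.

Every function is stable along $\{0\}$. By Lemma 1, the members of $\mathcal L_K(x)$ are stable along every subspace.

**Theorem 3.** *Let $F:U\to\mathbb R^m$ be a $\mathcal C$-mapping of rank $r$. There is an $r$-dimensional subspace $E\subset X$, depending only on $F$ and $x$, with the following property. If $f:X\to\mathbb R$ is stationary at $x$ and stable at $x$ along $E$, then*

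$$\kappa(f;x)=\inf\{f''_P[x;H];\ H\text{ is }F\text{-linked}\}.\tag{1}$$

*In particular, $x$ is an isolated minimizer of order 2 for $f$ if and only if there is $c>0$ such that $f''_P[x;H]\ge c$ for every $F$-linked set $H$.*

**Proof.** Linked sets are bounded, so the left side of (1) does not exceed the right side.

For the converse, take $E$ from Proposition 1 below, and let $c$ be a real number smaller than the right side. Given $\varepsilon>0$, choose $\eta\le\min\{\varepsilon,1/4\}$ as in Definition 2. Proposition 1 gives $F$-linked sets $H_1,\dots,H_n$ such that for each $u\in S_X$ there is $h\in\bigcup_iH_i$ with $h-u\in E$ and $\|h-u\|\le\eta$.

Since there are finitely many sets, we can find $\delta\in(0,\eta)$ such that $q_t(h)\ge c\|h\|^2$ for all $h\in\bigcup_iH_i$ and $0<t<\delta$. For $u$ and $h$ as above and $0<t<\delta$, it follows that

$$q_t(u)\ge q_t(h)-2\varepsilon\ge c\|h\|^2-2\varepsilon\ge c-(3|c|+2)\varepsilon .$$

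As $\varepsilon$ was arbitrary, $\kappa(f;x)\ge c$. □

If $F$ is constant, then $E=\{0\}$ and no regularity of $f$ is required. In this case (1) only restates the definition of $\kappa(f;x)$. The assumptions of Theorem 2 give $f''_P[x;H]\ge\inf_{S_X}f''_P(x;\cdot)$ for every $H$, so Theorem 2 is contained in the case $r=0$. The new content lies in the case $r\geq1$, where the range of admissible $t$ may depend on $H$ in an arbitrary way.

The next two lemmas prepare the proof of Proposition 1. In them, $F$ is a $\mathcal C$-mapping of rank $r\ge1$, and we assume that $x=0$ and $F(0)=0$.

For a $C^\infty$ function $\varphi$ on $U$, let $\operatorname{ord}\varphi$ be the least degree of a nonzero term in its Taylor expansion at $0$, or $+\infty$ if there is none. This term is the *initial form* of $\varphi$. The order of a product is the sum of the orders.

The first lemma adapts a fact known for homomorphisms of power series rings, cf. [14,15]. The descent on the order of a Jacobian used in its proof is a classical device.

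**Lemma 2.** *There is a polynomial mapping $Q:\mathbb R^m\to\mathbb R^r$ such that the components of $G=Q\circ F$ have finite orders $d_1,\dots,d_r\ge1$, and their initial forms $p_1,\dots,p_r$ have the following property. For suitable $e_1,\dots,e_r\in S_X$, the polynomial*

$$\Delta(h)=\det\big(p_i'(h)e_j\big)_{i,j=1}^r$$

*satisfies $\Delta(e_1)\ne0$.*

**Proof.** Step 1. Consider the mappings $G=Q\circ F$, where $Q:\mathbb R^m\to\mathbb R^r$ is polynomial and $Q(0)=0$. For $v\in X^r$ put

$$J_G^v(y)=\det\big(G_i'(y)v_j\big)_{i,j=1}^r,\qquad \nu(G)=\min_{v\in X^r}\operatorname{ord}J_G^v .$$

We call $G$ *admissible* if $\nu(G)<+\infty$.

Admissible mappings exist. Indeed, $J_G^v(y_0)\ne0$ for some $y_0\in U$, some $v$, and some $G$ formed by $r$ components of $F$. Let $V$ be the span of $y_0,v_1,\dots,v_r$. Then $J_G^v$ is a nonzero function of class $\mathcal C$ on the convex set $V\cap U$, so its Taylor series at $0$ is nonzero.

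For admissible $G$, the orders $d_i=\operatorname{ord}G_i$ are finite and positive. The entries in the $i$th row of the determinant have order at least $d_i-1$. Hence

$$\operatorname{def}G=\nu(G)-\sum_{i=1}^r(d_i-1)$$

is a nonnegative integer. We choose an admissible $G$ that minimizes it, and we let $p=(p_1,\dots,p_r)$ be the initial forms.

Step 2. We claim that $p'(h)$ has rank $r$ for some $h$. Suppose not. For a finite-dimensional subspace $V$, let $I_V$ be the prime ideal of all $R\in\mathbb R[s_1,\dots,s_r]$ with $R\circ p=0$ on $V$. It is nonzero by (A1), and it can only decrease when $V$ is enlarged. Chains of prime ideals in this ring have length at most $r$, so some $I_V$ is minimal among these ideals. Then $I_{V+\mathbb Ry}=I_V$ for every $y\in X$. Thus there is $R\ne0$ with $R\circ p=0$ on $X$.

Give $s_i$ the weight $d_i$. The weighted homogeneous components of a relation are again relations. We may therefore take $R$ to be a nonzero weighted homogeneous relation of the least possible weighted degree $\mu$. Since $R$ is not constant, $\partial_jR\ne0$ for some $j$, and $(\partial_jR)\circ p\ne0$ by the minimality of $\mu$. Consequently,

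$$\operatorname{ord}\big((\partial_jR)\circ G\big)=\mu-d_j,\qquad \tilde d:=\operatorname{ord}(R\circ G)>\mu .$$

Let $\tilde G$ be obtained from $G$ by replacing $G_j$ with $R\circ G$. The chain rule gives

$$J^v_{\tilde G}=\big((\partial_jR)\circ G\big)J_G^v$$

for every $v$. Hence $\tilde G$ is admissible, $\tilde d$ is finite, and

$$\operatorname{def}\tilde G=\operatorname{def}G+(\mu-d_j)-(\tilde d-d_j)<\operatorname{def}G.$$

This contradicts the choice of $G$.

Step 3. The product of $p_1$ and a nonzero $r\times r$ minor of $p'$ is a nonzero homogeneous polynomial. So there is $e_1\in S_X$ such that $p'(e_1)$ is onto and $p_1(e_1)\neq0$. By Euler's identity, $p'(e_1)e_1=(d_ip_i(e_1))_{i=1}^r\ne0$. It remains to choose $e_2,\dots,e_r\in S_X$ so that the vectors $p'(e_1)e_j$ form a basis of $\mathbb R^r$. □

We keep the objects of Lemma 2 and put $E=\operatorname{span}\{e_1,\dots,e_r\}$. Then $\dim E=r$. For $th\in U$ we define

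$$\Psi(t,h)=\big(t^{-d_i}G_i(th)\big)_{i=1}^r\quad(t\ne0),\qquad \Psi(0,h)=p(h).$$

Repeated division by $t$ shows that $\Psi$ is of class $\mathcal C$ when $h$ ranges over a finite-dimensional subspace. By Taylor's formula for $G_i$ and $G_i'$, there are $t_0,C_0>0$ such that, for $|t|<t_0$ and $\|h\|\le2$, we have $th\in U$ and

$$\|\Psi(t,h)-p(h)\|\le C_0|t|,\qquad\|\partial_h\Psi(t,h)-p'(h)\|\le C_0|t|.\tag{2}$$

If $\Delta(h)\ne0$, the implicit function theorem gives a unique smooth germ $w_h$ at $0\in\mathbb R$, with values in $E$, such that

$$w_h(0)=0,\qquad\Psi(t,h+w_h(t))=p(h).\tag{3}$$

We denote by $\tau_h$ the Taylor series at $t=0$ of the curve $t\mapsto F\big(t(h+w_h(t))\big)$.

**Lemma 3.** *For each $a\in\mathbb R^r$, the set $\{\tau_h;\ h\in X,\ p(h)=a,\ \Delta(h)\ne0\}$ has at most $d_1\cdots d_r$ elements.*

**Proof.** Any finitely many vectors lie in a finite-dimensional subspace $V\supset E$, so it suffices to prove the bound for $h$ in such a subspace. Put $\Omega=\{h\in V;\ \Delta(h)\ne0\}$. The mapping $(t,h)\mapsto w_h(t)$ is smooth near each point of $\{0\}\times\Omega$.

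Step 1. Write $\sum_{k\ge1}b_k(h)t^k$ for the Taylor series of $w_h$, and let $\tau_h=\sum_{k\ge1}c_k(h)t^k$. Each $\partial_t^k\Psi(0,\cdot)$ is a polynomial mapping. Comparing the coefficients of $t^k$ in (3), we find that $p'(h)b_k(h)$ is a polynomial expression in $h,b_1(h),\dots,b_{k-1}(h)$.

By Cramer's rule and induction, each component of $b_k$ is a polynomial on $V$ divided by a power of $\Delta$. The same holds for $c_k$, which is a polynomial expression in $h,b_1(h),\dots,b_{k-1}(h)$.

Step 2. Let $h\in\Omega$, and let $\xi\in V$ satisfy $p'(h)\xi=0$. For small $t\ne0$ put

$$y=t(h+w_h(t)),\qquad\zeta=\xi+\partial_hw_h(t)\,\xi .$$

The operator

$$(\partial_h\Psi)(t,h+w_h(t))=\operatorname{diag}(t^{1-d_i})\,G'(y)$$

tends to $p'(h)$ as $t\to0$. Hence $G'(y)$ has rank $r$ for small $t\ne0$. Differentiating (3) with respect to $h$ in the direction $\xi$, we obtain $G'(y)\zeta=0$.

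Now $G'(y)=Q'(F(y))F'(y)$ and $\operatorname{rank}F'(y)\le r$. Therefore $Q'(F(y))$ is injective on the range of $F'(y)$, and so $F'(y)\zeta=0$. Thus the derivative of $F(t(h+w_h(t)))$ with respect to $h$ in the direction $\xi$ vanishes for all small $t$. It follows that $c_k'(h)\xi=0$ for all $k$.

We have shown that every component $\chi$ of every $c_k$ satisfies

$$d\chi\wedge dp_1\wedge\dots\wedge dp_r=0\quad\text{on }\Omega.\tag{4}$$

Step 3. Let $V_{\mathbb C}$ be the complexification of $V$. By Step 1, the mappings $c_k$ extend to rational mappings without poles on $\{h\in V_{\mathbb C};\ \Delta(h)\ne0\}$, and the rational identity (4) remains valid there. The set

$$W=\{h\in V_{\mathbb C};\ p(h)=a,\ \Delta(h)\ne0\}$$

is a complex manifold whose tangent space at $h$ is $\ker p'(h)$. By (4), every $c_k$ is constant on each connected component of $W$.

Finally, $W$ is the union of the sets $Z\setminus\{\Delta=0\}$, where $Z$ runs through the irreducible components of $\{p=a\}$. By (A2) there are at most $d_1\cdots d_r$ such sets, and by (A3) each is empty or connected. Hence the whole sequence $(c_k(h))_{k\ge1}$ takes at most $d_1\cdots d_r$ values on $W$. □

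**Proposition 1.** *Let $F:U\to\mathbb R^m$ be a $\mathcal C$-mapping of rank $r$. There is an $r$-dimensional subspace $E\subset X$ such that, for each $\eta\in(0,1/2)$, there are finitely many $F$-linked sets $H_1,\dots,H_n$ with*

$$S_X\subset(H_1\cup\dots\cup H_n)+\{w\in E;\ \|w\|\le\eta\}.$$

**Proof.** If $r=0$, then $F$ is constant, and we take $E=\{0\}$ and $H_1=S_X$. Let $r\ge1$. After translations we may assume that $x=0$ and $F(0)=0$, and we use the notation introduced above.

Step 1. We first move each $u\in S_X$ away from the zeros of $\Delta$. The polynomial $\Delta$ is homogeneous of degree $l=\sum_i(d_i-1)$. Therefore $s\mapsto\Delta(u+se_1)$ has degree $l$ and leading coefficient $\Delta(e_1)$.

The open complex discs of radius $\eta/(4l+4)$ centred at the points $s_j=j\eta/(2l+2)$, $j=0,\dots,l$, are disjoint. So one of them contains no root of this polynomial. For the corresponding point $v=u+s_je_1$ we have

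$$\|v-u\|\le\frac\eta2,\qquad|\Delta(v)|\ge|\Delta(e_1)|\Big(\frac{\eta}{4l+4}\Big)^l .$$

Put $L_u=p'(v)|_E$. Since $p'$ is bounded on bounded sets, Cramer's rule gives $\|L_u^{-1}\|\le\Lambda$ with $\Lambda$ independent of $u$.

Step 2. We make three choices, all independent of $u$.

- Choose $\rho\in(0,\eta/2]$ so that $\|p'(h)-p'(h')\|\le1/(4\Lambda)$ whenever $\|h\|,\|h'\|\le2$ and $\|h-h'\|\le\rho$.
- Choose $\delta\in(0,t_0)$ with $C_0\delta\le\rho/(8\Lambda)$.
- Choose a finite $\rho/(8\Lambda)$-net $A$ for the bounded set $\{p(h);\ \|h\|\le2\}\subset\mathbb R^r$.

For $u$ and $v$ as in Step 1, take $a\in A$ with $\|p(v)-a\|\le\rho/(8\Lambda)$. For $|t|<\delta$ consider

$$\Theta_t(z)=z-L_u^{-1}\big(\Psi(t,v+z)-a\big),\qquad z\in E,\ \|z\|\le\rho .$$

By (2) and the choices above, $\|\Theta_t'(z)\|\le1/2$ and $\|\Theta_t(0)\|\le\rho/4$. Thus $\Theta_t$ is a contraction of this closed ball of $E$ into itself. Its unique fixed point $z(t)$ satisfies $\|z(t)\|\le\rho/2$ and $\Psi(t,v+z(t))=a$.

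Since $\|\Theta_t(z)-\Theta_0(z)\|\le\Lambda C_0|t|$, we also have

$$\|z(t)-z(0)\|\le2\Lambda C_0|t|.\tag{5}$$

The bound on $\Theta_t'$ shows that $\partial_h\Psi(t,v+z(t))|_E$ is invertible. By the implicit function theorem in $\mathcal C$ and the uniqueness of the fixed point, $z(\cdot)$ is of class $\mathcal C$ on $(-\delta,\delta)$.

Step 3. Put

$$h(u)=v+z(0),\qquad\varphi_u(t)=F\big(t(v+z(t))\big),\quad|t|<\delta .$$

Then $h(u)-u\in E$ and $\|h(u)-u\|\le\eta$. Moreover, $p(h(u))=a$ and $\Delta(h(u))\ne0$, and $z(t)-z(0)$ represents the germ $w_{h(u)}$. Hence the Taylor series of $\varphi_u$ at $0$ is $\tau_{h(u)}$.

By Lemma 3, at most $|A|\,d_1\cdots d_r$ such series occur as $u$ runs through $S_X$. All the curves $\varphi_u$ are of class $\mathcal C$ on the same interval, so curves with the same Taylor series coincide. Thus there are only finitely many distinct curves $\varphi^1,\dots,\varphi^n$.

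Let $H_i=\{h(u);\ u\in S_X,\ \varphi_u=\varphi^i\}$. The arcs $t\mapsto t(v+z(t))$ and the estimate (5) show that each $H_i$ is $F$-linked, with $M=2\Lambda C_0$. □

We now turn to functions for which the Fréchet assumption can be omitted altogether.

**Definition 3.** A function $f:X\to\mathbb R$ is *finitely determined at $x$* if for each $\varepsilon>0$ there is a $\mathcal C$-mapping $F$, defined on a ball centred at $x$ and with values in some $\mathbb R^m$, such that for all $y,z$ near $x$,

$$F(y)=F(z)\ \Longrightarrow\ |f(y)-f(z)|\le\varepsilon\big(\|y-x\|^2+\|z-x\|^2\big).\tag{6}$$

If $F$ is a $\mathcal C$-mapping and $g:\mathbb R^m\to\mathbb R$ is arbitrary, then $g\circ F$ satisfies (6) with $\varepsilon=0$. The class also contains $g\circ\Phi$ whenever $\Phi:X\to\mathbb R^m$ is twice Fréchet differentiable at $x$ and $g$ is Lipschitz near $\Phi(x)$: take for $F$ the second Taylor polynomial of $\Phi$. It is closed under linear combinations, finite maxima and finite minima.

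**Theorem 4.**

(a) *Let $f\in\mathcal L_K(x)$ be finitely determined at $x$. Then $f''_P(x;\cdot)$ is Fréchet and*

$$\kappa(f;x)=\inf_{h\in S_X}f''_P(x;h).$$

*Thus $x$ is an isolated minimizer of order 2 for $f$ if and only if this infimum is positive.*

(b) *For each $\mathcal C$-mapping $F:U\to\mathbb R^m$ and each $\theta>0$, there is a finite set $\Sigma\subset S_X$ such that*

$$\kappa(f;x)\ge\min_{h\in\Sigma}f''_P(x;h)-\theta K$$

*for every $K>0$ and every $f\in\mathcal L_K(x)$ that has the form $g\circ F$ near $x$, with $g$ arbitrary.*

**Proof.** Step 1. Fix $F$ and $\theta$, and apply Proposition 1 with $\eta=\min\{1/4,\theta/16\}$. For each $u\in S_X$ choose an index $i(u)$ and a vector $h(u)\in H_{i(u)}$ with $\|h(u)-u\|\le\eta$. Let $\Sigma$ contain one point from each nonempty level set of $i(\cdot)$. We denote by $\pi u$ the point of $\Sigma$ with $i(\pi u)=i(u)$.

Step 2. Suppose that $f\in\mathcal L_K(x)$ satisfies (6) with this $F$ and some $\varepsilon\ge0$. For $u\in S_X$, use the arcs of $H_{i(u)}$ to define

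$$y=\gamma_{h(u)}(t),\qquad z=\gamma_{h(\pi u)}(t).$$

There are finitely many linked sets. Hence, for all $t>0$ below a bound independent of $u$, we have $F(y)=F(z)$ and

$$\|y-x-tu\|\le2\eta t,\qquad\|z-x-t\,\pi u\|\le2\eta t .$$

In particular, $\|y-x\|\le 2t$ and $\|z-x\|\le2t$. After decreasing the bound on $t$, Lemma 1 and (6) give

$$|f(x+tu)-f(x+t\,\pi u)|\le4K\eta t^2+8\varepsilon t^2+4K\eta t^2 .$$

Therefore, with $\beta=\theta K+16\varepsilon$,

$$|q_t(u)-q_t(\pi u)|\le\beta,\qquad|f''_P(x;u)-f''_P(x;\pi u)|\le\beta .$$

The derivatives are finite, since Lemma 1 gives $|q_t|\le2K$ on $S_X$ for small $t$.

Step 3. Let $\beta'>0$. Since $\Sigma$ is finite, there is $\delta>0$ such that, for all $u\in S_X$ and $0<t<\delta$,

$$q_t(u)>f''_P(x;\pi u)-\beta-\beta'\ge f''_P(x;u)-2\beta-\beta' .\tag{7}$$

In case (b) we may take $\varepsilon=0$, and the first inequality in (7) gives the assertion as $\beta'\downarrow0$.

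In case (a) we choose first $\varepsilon$, then $F$, and then $\theta$ and $\beta'$. This makes $2\beta+\beta'$ as small as we wish. So (7) shows that $f''_P(x;\cdot)$ is Fréchet and that $\kappa(f;x)\ge\inf_{S_X}f''_P(x;\cdot)$. The opposite inequality follows from the definitions. □

By part (b), the inequalities $f''_P(x;h)>\theta K$ for finitely many directions $h$, chosen independently of $g$, already guarantee an isolated minimizer of order 2. Taking the union of the sets $\Sigma$ for $\theta=1,1/2,1/3,\dots$, we obtain the following statement, which does not require $X$ to be separable.

**Corollary 1.** *For each $\mathcal C$-mapping $F$ there is a countable set $\Sigma_F\subset S_X$ such that $\kappa(f;x)=\inf_{h\in\Sigma_F}f''_P(x;h)$ whenever $f\in\mathcal L_K(x)$ for some $K$ and $f=g\circ F$ near $x$ for some $g$.*

Theorem 1 is the case of Theorem 4(a) in which $F$ is the identity of $\mathbb R^N$. Indeed, $f$ is then continuous near $x$ by [2], and $f''_P(x;\cdot)$ is Lipschitz on the compact sphere by Lemma 1. In infinite dimension, positivity of the infimum cannot be replaced by pointwise positivity, as the function $\sum_n y_n^2/n$ on $\ell_2$ shows.

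We close with two examples on the sharpness of the other assumptions. In both, $X=\ell_2$, $x=0$, and $(u_n)$ is the standard basis.

**Example 1.** We show that quasianalyticity cannot be omitted. Let $b:\mathbb R\to[0,1]$ be a $C^\infty$ function with $b(0)=1$ and $b=0$ on $[1,\infty)$. Put $t_n=4^{-n}$ and

$$b_n(y)=b\big(16\|y-t_nu_n\|^2/t_n^2\big).$$

The function $b_n$ vanishes outside $B_n=B(t_nu_n,t_n/4)$. These balls lie in the pairwise disjoint annuli $3t_n/4<\|y\|<5t_n/4$. For $\lambda>0$ define

$$F(y)=\Big(\|y\|^2,\ \sum_{n\ge1}t_n^{\,n}\,b_n(y)\Big),\qquad f(y)=\|y\|^2-\lambda\sum_{n\ge1}t_n^2\,b_n(y).$$

We have $\|b_n^{(k)}\|\le C_kt_n^{-k}$ with $C_k$ independent of $n$. Hence $F$ is $C^\infty$, and $f$ is $C^1$ with $\|f'(y)\|\le K\|y\|$ for some $K$. So $f\in\mathcal L_K(0)$.

The first component of $F(y)$ determines which annulus, if any, contains $y$. The second component then determines $b_n(y)$. Thus $f=g\circ F$ for some $g$.

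A finite-dimensional subspace $V$ meets only finitely many balls $B_n$, because $\operatorname{dist}(u_n,V)\to1$. Therefore, for each $h$, we have $q_t(h)=2\|h\|^2$ for all small $t$. In particular, $f''_P(0;h)=2$ on $S_X$.

If $H$ is $F$-linked, the first component of $F$ forces the norm to be constant on $H$. Lemma 1 gives $q_t(h)-q_t(h')=O(t)$ uniformly for $h,h'\in H$. Hence $f''_P[0;H]=2$ as well. Nevertheless,

$$f(t_nu_n)=(1-\lambda)t_n^2,$$

so for $\lambda=2$ the origin is not a local minimizer. Theorems 3 and 4 thus fail for $C^\infty$ mappings $F$.

The function $b$ can be chosen in any non-quasianalytic Denjoy–Carleman class with logarithmically convex weights [16, Chapter 19]. The restrictions of $F$ to finite-dimensional subspaces then belong to that class, so the theorems fail for each such class too.

For $\lambda=1/4$ we have $f(y)\ge\frac59\|y\|^2$, while $q_{t_n}(u_n)=3/2$. Here $f''_P(0;\cdot)$ is not Fréchet. So the condition of Theorem 2, unlike that of Theorem 3, is not necessary even for $f\in\mathcal L_K(0)$. ♣

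**Example 2.** We show that ℓ-stability in Theorem 4 cannot be weakened to a Hölder estimate, even if derivatives of Hadamard type are used. Let $0<\alpha<1$, let $Ty=(y_n/n)_{n\ge1}$, and put

$$f(y)=\min\big\{\|y\|^2,\ \|y\|^\alpha\|Ty\|-\|y\|^2\big\}.$$

Then $f$ is a continuous function of the two quadratic forms $\|y\|^2$ and $\|Ty\|^2$. It is stationary at $0$. Differentiating the two terms of the minimum, we get

$$|f^\ell(y;h)|\le4\|y\|^\alpha,\qquad \|y\|\le1,\ h\in S_X .$$

Let $h\in S_X$. Since $Th\ne0$, we have $f(tu)=t^2\|u\|^2$ for all $u$ near $h$ and all small $t>0$. Hence

$$\lim_{t\downarrow0,\ u\to h}\frac{f(tu)}{t^2/2}=2 .$$

However, for each $t>0$ we have $f(tu_n)\le t^{1+\alpha}/n-t^2<0$ when $n$ is large. Thus $0$ is not a local minimizer. ♣
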